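# Every Reactive Route to Upward Max-Min Fairness Can Be Exponentially Long

Claude

*Autonomous unpublished manuscript*

**Abstract.** Danna et al. proved that a family of local dynamics converges to an upward max-min fair (UMMF) multipath flow. With $k$ commodities, $m$ edges, and flow values at most $R$, their proof bounds the total amount of rerouted flow by $O(R(m+1)^{k-1})$. We show that an exponential bound is unavoidable even for the best schedule, provided the process is *reactive*. This means that a path is cut back only when it crosses a congested shared edge, and that each commodity keeps at least the current minimum value in place.

We construct networks with listed paths and polynomially bounded integer capacities in which the flow is globally max-min fair until one edge is added. From that flow, every reactive process reroutes $\Omega(Rq^{k-3})$ units, where $q=\Theta(\sqrt{m/k})$ and $q\ge3$, before it is UMMF even with additive tolerance 1. We also show that finding any approximately UMMF flow that is reactively reachable from a given flow is PSPACE-hard, although some UMMF flow can be found by linear programming. Finally, the worst schedule moves $\Omega(R(m/4)^{k-2})$ units, which nearly matches the upper bound.

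## 1. INTRODUCTION

A network that carries traffic has to adapt its allocation whenever its links change. One option is to compute a new max-min fair flow centrally and install it. When commodities have several paths each, this is done by linear programming. Another option is to let commodities repair the allocation themselves, by taking bandwidth from those that have more.

Danna et al. [2017] analyzed the second option. They showed that their lexicographic-increase dynamics, and their Iterative Exhaustive Waterfill (IEWF) algorithm, converge to an *upward max-min fair* (UMMF) flow. In such a flow, every path is blocked by commodities no larger than its owner. Every globally max-min fair (GMMF) flow is UMMF, but the converse fails.

Both convergence proofs rest on one estimate, from the proof of their Theorem 3.1: the $i$th smallest value increases by at most $R(m+1)^{i-1}$ in total. This allows exponentially much rerouting, although any two feasible flows are within $\ell_1$ distance $2kR$ of each other. The dynamics leave much freedom in the order and size of their steps, and the feasible region is convex. This suggests two questions.

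1. Can a good schedule always reach an approximately UMMF flow with polynomially much rerouting?
2. Can we at least compute efficiently a flow at which some schedule ends?

For processes that withdraw flow only in response to congestion, the answer to the first question is no. The answer to the second is also no, unless P = PSPACE.

### 1.1. Our Contribution

*1.1.1. Reactive Sequences.* We isolate two properties of a step: it protects the current minimum value, and it cuts only paths that cross a congested shared edge. Every iteration of IEWF has both properties. So does every lexicographic-increase step that cuts only paths through overloaded edges. Subject to these properties, the scheduler may know the whole network, move all commodities at once, and use unbounded computation.

*1.1.2. A Lower Bound for Every Schedule.* For $k\ge3$ and odd $q\ge3$, we give a network with $\Theta(kq^2)$ edges and a starting flow from which every reactive sequence needs at least $q^k$ steps and $\Omega(Rq^{k-3})$ rerouting to become UMMF with tolerance 1 (Theorem 4.2). The starting flow is GMMF in the network with one edge deleted. For $q=3$, paths have constant length and $R=\Theta(k)$. The result concerns listed paths and reconvergence from a given flow. It makes no claim about starting from the zero flow.

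*1.1.3. Hardness of the Outcome.* Finding any reactively reachable flow that is UMMF with tolerance 1 is PSPACE-hard, even with capacities in unary. It can be done in polynomial space (Theorem 4.3).

*1.1.4. Tightness.* On our networks with $q=3$, the best schedule takes $2^{\Theta(R)}$ steps, and $k\,2^{O(R)}$ steps suffice on every network with bounded path length (Proposition 5.1). Theorem 4.2 fails if either reactive property is dropped (Proposition 5.2). In particular, the conditions of Danna et al. also permit cuts that no congestion calls for, and such cuts give an exponential speedup on our networks.

The worst schedule can move $\Omega(R(m/4)^{k-2})$ units, so the exponent $k-1$ in their bound cannot be lowered by more than one (Proposition 5.3). For the best schedule our exponent is $(k-3)/2$. We leave this factor of two open.

### 1.2. Related Work

The closest work is that of Danna et al. [2017], who observe convergence within about ten iterations in experiments. Namyar et al. [2024] report similar behavior for a related waterfilling algorithm. We know of no earlier lower bound that applies to all schedules of these multipath dynamics.

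With one path per commodity, suitable schedulers converge in polynomially many updates [Afek et al. 1999]. Afek et al. also show that a small perturbation can be amplified exponentially across commodities. Amplification alone does not force a long trajectory, since values are bounded by $R$. Harks et al. [2013] exhibit exponentially long improvement sequences in games where each player chooses a single path and bandwidth is shared max-min fairly.

Instances in which every improving sequence is long, together with PSPACE-hardness of reachable local optima, are familiar from discrete local search [Schäffer and Yannakakis 1991; Fabrikant et al. 2004]. For linear programming there are analogous results for particular pivot rules [Klee and Minty 1972; Fearnley and Savani 2015]. Our problem is convex, and our bounds hold for all schedules and all step sizes.

We borrow two ideas. Our basic element is a noisy version of the play operator of hysteresis theory [Krasnosel'skii and Pokrovskii 1989]. We multiply oscillations by composing sawtooth functions, as in Telgarsky [2016].

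## 2. REACTIVE SEQUENCES

A network has $m$ directed edges with capacities $c(e)>0$ and $k$ commodities. Commodity $i$ has a list $P_i$ of paths from its source to its destination. Paths of different commodities are regarded as distinct. A flow assigns $f(p)\ge0$ to each path, and it is *feasible* if no edge load exceeds the capacity. The value of commodity $i$ is $v_i(f)=\sum_{p\in P_i}f(p)$. A feasible flow is GMMF if its sorted vector of values is lexicographically largest.

We write $\ell$ for the largest number of edges in a path. Unless stated otherwise, $R$ is the largest value of a commodity in any feasible flow. The *movement* of a sequence $f^0,f^1,\dots$ is $\sum_s\|f^{s+1}-f^s\|_1$.

*Definition 2.1.* A feasible flow is *$\epsilon$-UMMF* if every path $p\in P_i$, for every $i$, contains an edge $e$ on which the commodities $j$ with $v_j\le v_i+\epsilon$ have total load at least $c(e)-\epsilon$. We say that $e$ *blocks* $p$.

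For $\epsilon=0$ this is UMMF [Danna et al. 2017, Claim 2.2]. Every feasible flow close enough to a UMMF flow is 1-UMMF. Lower bounds for reaching a 1-UMMF flow therefore apply to sequences that converge to a UMMF flow.

*Definition 2.2.* An edge is *shared* if it lies on paths of at least two commodities. It is *congested* in a step from $f$ to $f'$ if $\sum_{p\ni e}\max\{f(p),f'(p)\}\ge c(e)$. A step between feasible flows is *reactive* if the following hold.

- **(R1)** For every $i$, $\ \sum_{p\in P_i}\min\{f(p),f'(p)\}\ge\min_jv_j(f)$.
- **(R2)** If $f'(p)<f(p)$, then $p$ contains a congested shared edge.

A sequence is reactive if all its steps are.

In a *preemptive step*, one commodity $i$ adds flow to some of its paths. Other commodities only lose flow, and only on paths through edges that this addition would overload. The resulting flow is feasible, and each commodity that loses flow stays at least as large as the new value of $i$. This is a step obeying Conditions (1) and (2) of Danna et al. [2017, Section 3.4], with a restriction on where cuts occur. Their Condition (3) says that an increase of $\Delta$ costs each other commodity at most $m\Delta$. Our lower bounds do not need it.

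An iteration of IEWF maps a feasible flow $f$ with positive values to a flow $f'$ as follows. Call a path *open* if it has no saturated edge. Starting from zero, every commodity that has an open path grows at unit rate. It divides the growth among its open paths in proportion to $f$, or equally if $f$ vanishes on all of them. The iteration ends when no path is open.

**LEMMA 2.3.** *Preemptive steps and iterations of IEWF are reactive.*

PROOF. For preemptive steps this is immediate. For IEWF, let $\mu=\min_jv_j(f)$. Until the first saturation, a path $p\in P_i$ carries $tf(p)/v_i(f)\le tf(p)/\mu$ at time $t$. So no edge saturates before time $\mu$, and
$$\min\{f(p),f'(p)\}\ge\mu f(p)/v_i(f).$$
Summing over $P_i$ gives (R1).

Suppose that $p\in P_i$ and $f'(p)<f(p)$. Let $e$ be an edge whose saturation closes $p$. At that moment every path of $i$ carries at most $f'(p)/f(p)<1$ times its flow in $f$. Thus $i$ alone does not saturate $e$. So $e$ is shared, and (R2) holds. $\square$

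## 3. SIMULATING A CIRCUIT BY A NETWORK

### 3.1. Overview

We build a network in which all commodities have nearly equal, and nearly maximal, values. By (R1), a commodity that loses flow must replace it before it can lose much more. Its flow therefore behaves like a collection of sliders, each dividing a fixed amount between two groups of paths.

By (R2), a slider stays put until another commodity pushes it. This gives it memory, and it prevents the scheduler from following a straight line through the feasible region. Each slider is held by one pair of paths and pushes later sliders through a second pair, so that later commodities cannot disturb its memory.

We first describe circuits of sliders abstractly. We then show that every reactive sequence executes the circuit, and that it cannot stop at a 1-UMMF flow before the execution is complete.

### 3.2. Definitions

Fix $\nu$ such that $1/\nu\ge100$ is an integer. A *circuit* has an input $x$, regarded as layer 1, and *units* arranged in layers $2,\dots,K$. Unit $u$ has a real state $z_u$.

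A *signal* is an affine function of $x$ and the states, with coefficients in $\{0,\pm1\}$ and constant term in $\nu\mathbb Z$. Each unit has nonempty finite lists of *lower bounds* and *upper bounds*. Each bound is a signal involving at most four layers, all earlier than the layer of the unit. Let $L_u$ be the maximum of the lower bounds of $u$, and $U_u$ the minimum of its upper bounds. We require $L_u\le0\le U_u$ when the input and all states are zero.

A *run* consists of continuous functions $x(s)$ and $z_u(s)$ on an interval $[0,T]$, all zero at time 0. The function $x$ is nondecreasing and at most 1, and for every $u$ and $s\le s'$,

$$L_u(s)-\nu\le z_u(s)\le U_u(s)+\nu, \tag{1}$$
$$z_u(s')\ge\min\Big\{z_u(s),\ \min_{[s,s']}U_u\Big\}-\nu, \tag{2}$$
$$z_u(s')\le\max\Big\{z_u(s),\ \max_{[s,s']}L_u\Big\}+\nu. \tag{3}$$

Note that the errors in (2) and (3) do not grow with time. The run is *complete* if $x(T)\ge1-\nu$. The circuit is *safe* if every unit satisfies, at all times in every run,
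$$L_u\le2,\qquad U_u\ge-2,\qquad U_u-L_u\ge\nu. \tag{4}$$

### 3.3. The Network

Let $N$ be the maximum of $20/\nu$ and the sizes of the layers. Set
$$\tau=4N+K+2,\qquad A=20\tau/\nu,\qquad \eta=2\tau=\nu A/10,\qquad R=13AN.$$
There are $k=K+1$ commodities, numbered $0,\dots,K$.

We specify the network by *constraints*, each consisting of a set of paths and a capacity. To realize them, take a directed chain with one hop per constraint. Each hop has two parallel edges: a *narrow* edge with the given capacity, and a *wide* edge of capacity $3kR$. A commodity travels along the shortest part of the chain that contains all its constraints. A path takes a narrow edge exactly when it belongs to that constraint. Wide edges are never congested and never block a path with tolerance 1.

*Units.* We represent the input by $20/\nu$ units in layer 1, each of width $w_u=\tau$. All other units have width $w_u=6A$. For each unit $u$ of layer $j$, commodity $j$ has four paths $a_u,\hat a_u,b_u,\hat b_u$ and four *private* constraints of capacity $w_u$:
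$$\{a_u,b_u\},\quad\{a_u,\hat b_u\},\quad\{\hat a_u,b_u\},\quad\{\hat a_u,\hat b_u\}.$$
Commodity $j$ also has a *base path*, alone in a constraint of capacity $R-2\sum_uw_u>0$, where the sum is over layer $j$. Hence $v_j\le R$ in every feasible flow.

Given a flow $f$, put $y_u=f(a_u)$ and read off the circuit variables as
$$x=\frac1A\sum_{u\text{ in layer }1}y_u,\qquad z_u=\frac{y_u}{A}-3\quad\text{in layers }2,\dots,K. \tag{5}$$

*Bounds.* An upper bound $z_u\le B$ reads $y_u\le(3+B)A$. A lower bound $z_u\ge B$ reads $w_u-y_u\le(3-B)A$. In either case the right side has the form
$$\kappa+\sum_{u'\in S^+}y_{u'}-\sum_{u'\in S^-}y_{u'}, \tag{6}$$
where $\kappa$ is an integer and $S^+,S^-$ are disjoint sets of earlier units.

For each bound we add two *bound constraints* of capacity $\kappa+\sum_{u'\in S^+}w_{u'}$. Both contain $\hat b_{u'}$ for $u'\in S^+$ and $\hat a_{u'}$ for $u'\in S^-$. For an upper bound, one also contains $a_u$ and the other $\hat a_u$. For a lower bound, one also contains $b_u$ and the other $\hat b_u$.

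*The trigger.* Commodity 0 has two paths. Its base path is alone in a constraint of capacity $R-\eta$. Its *trigger path* $p^*$ is alone in a constraint of capacity $\tau$, whose narrow edge we call $e^*$. So $v_0\le R-\tau$. Each unit $u$ of layer 1 has the bound constraints $\{p^*,b_u\}$ and $\{p^*,\hat b_u\}$, of capacity $\tau$.

*The starting flow.* In $f^0$, the base paths are full and $p^*$ is empty. The paths $a_u,\hat a_u$ carry $y_u$ each, and $b_u,\hat b_u$ carry $w_u-y_u$ each, where $y_u=0$ in layer 1 and $y_u=3A$ elsewhere. This flow is feasible because $L_u\le0\le U_u$ initially. It follows also that all capacities are positive.

We have $v_0(f^0)=R-\eta$ and $v_j(f^0)=R$ for $j\ge1$. If $e^*$ is deleted, and $p^*$ with it, then every commodity has its largest possible value. So $f^0$ is GMMF in that network.

### 3.4. From a Reactive Sequence to a Run

**THEOREM 3.1.** *Let $f^0,\dots,f^T$ be a reactive sequence, extended to real times by linear interpolation. Then (5) defines a run. If the circuit is safe and $f^T$ is 1-UMMF, then the run is complete.*

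PROOF. By (R1), the minimum value never falls. So all values stay in $[R-\eta,R]$. By (R1) again, in each step the total increase of a commodity over its paths is at most $\eta$, and so is its total decrease.

Let $\delta_u$ be $2w_u$ minus the total flow on the four paths of $u$. The four private constraints form two pairs, and the slacks in each pair sum to $\delta_u$. Therefore
$$f(b_u),f(\hat b_u)\in[w_u-y_u-\delta_u,\ w_u-y_u],\qquad |f(\hat a_u)-y_u|\le\delta_u. \tag{7}$$
The numbers $\delta_u\ge0$ sum to at most $\eta$ in each layer.

The *room* of a bound constraint of $u$ is its capacity minus the load of the commodities earlier than that of $u$. A bound involves at most four layers. So by (7), for $u$ outside layer 1, the room differs from (6) by at most $4\eta$. Feasibility and (7) now give (1), with error at most $5\eta/A<\nu$.

*Memory.* If $u$ is in layer 1, then $a_u$ has no shared narrow edge. By (R2), $x$ is nondecreasing. Clearly $x\le1$.

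Let $u$ be a later unit, and suppose that $f(a_u)$ decreases in some step. By (R2), an upper bound constraint containing $a_u$ is congested. At most five commodities use this constraint. For each of them, the coordinatewise maximum of the two flows exceeds any interpolated flow by at most $\eta$ in total. So the slack of the constraint is at most $5\eta$ throughout the step, and hence
$$z_u\ge U_u-9\eta/A$$
throughout the step. Since $z_u$ decreases only while this inequality holds, (2) follows.

In the same way, $\tilde z_u=3-f(b_u)/A$ increases only while $\tilde z_u\le L_u+9\eta/A$. By (7), $z_u\le\tilde z_u\le z_u+\eta/A$. This gives (3).

*Completeness.* Assume that the circuit is safe and that $f=f^T$ is 1-UMMF. For a unit $u$, let $\rho_a$ and $\rho_b$ be the smallest rooms of the bound constraints containing $a_u$ and $b_u$, respectively. The corresponding constraints for $\hat a_u$ and $\hat b_u$ have the same rooms. Outside layer 1, (4) gives
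$$\rho_a,\rho_b\ge A-4\eta>1,\qquad \rho_a+\rho_b\ge6A+\nu A-8\eta\ge w_u. \tag{8}$$
In layer 1 we have $\rho_a=\infty$, so $\rho_a+\rho_b\ge w_u$ holds there too.

We prove by downward induction that
$$R-v_j\le4N+1+K-j\qquad(1\le j\le K). \tag{9}$$
Suppose that (9) fails for $j$ and holds for all later commodities. These then have values greater than $v_j+1$, so only commodities $0,\dots,j$ count toward blocking a path of $j$. By the first part of (8), no bound constraint of a later unit blocks such a path. Thus each path of a unit $u$ in layer $j$ is blocked by a private constraint or by a bound constraint of $u$ itself.

Put $a=\max\{f(a_u),f(\hat a_u)\}$ and $b=\max\{f(b_u),f(\hat b_u)\}$. We obtain
$$f(a_u),f(\hat a_u)\ge\min\{w_u-b,\rho_a\}-1,$$
$$f(b_u),f(\hat b_u)\ge\min\{w_u-a,\rho_b\}-1.$$
The two minima sum to at least $w_u$, because $a+b\le w_u$, $a\le\rho_a$, $b\le\rho_b$, and $\rho_a+\rho_b\ge w_u$. So $\delta_u\le4$. The base path is also blocked, so it is within 1 of being full. Hence $R-v_j\le4N+1$, a contradiction. This proves (9).

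By (9), $v_j\ge R-\tau+2>v_0+1$ for all $j\ge1$. So commodity 0 alone must block $p^*$, which means that $f(p^*)\ge\tau-1$. In layer 1 it follows that $f(b_u)\le1$ and $y_u\ge\tau-1-\delta_u$. Since $\tau\ge80/\nu$, we conclude that
$$x(T)\ge1-1/\tau-\eta/A\ge1-\nu.\qquad\square$$

## 4. THE LOWER BOUNDS

### 4.1. Sequencers

A sequencer turns each swing of a signal into $q$ swings of separate outputs, one after another. Its output error does not depend on its input error, as long as the latter is at most $1/10$. This is what keeps our capacities polynomial.

Suppose that $4q$ divides $1/\nu$, and let $\theta_h=\frac14+\frac h{2q}$ for $0\le h\le q$. Let $g$ be a signal with constant term zero. A *$q$-sequencer driven by $g$* is a layer of $4q^2$ units. For each $h=1,\dots,q$, it contains

- $2q$ units with bounds $g-\theta_{h-1}\le z\le g$, and
- $2q$ further units with bounds $g-\theta_h\le z\le g$.

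The *output* $o_h$ is the sum of the states in the first group minus the sum in the second. Different outputs use disjoint units.

Write $[\xi]=\min\{1,\max\{0,\xi\}\}$ and $\xi_+=\max\{0,\xi\}$. Let $\Lambda(\xi)$ be the distance from $\xi$ to the nearest even integer. A *phase* is a continuous nondecreasing function of time that is zero at time 0. For an integer $t\ge0$ and $t\le\gamma\le t+1$, define the *ideal output*
$$\bar o_h(\gamma)=\begin{cases}[\,q(\gamma-t)-h+1\,]&t\text{ even},\\ 1-[\,q(\gamma-t)-h+1\,]&t\text{ odd}.\end{cases}$$

**LEMMA 4.1.** *Suppose that $|g-\Lambda(\alpha)|\le1/10$ throughout a run, for some phase $\alpha$. Then the units of the sequencer satisfy (4). Moreover, there is a phase $\gamma$, equal to $\alpha$ whenever $\alpha$ is an integer, such that throughout the run*
$$|o_h-\bar o_h(\gamma)|\le8q\nu\qquad(1\le h\le q).$$

PROOF. The inequalities (4) hold because $-1/10\le g\le11/10$ and $\theta_h\ge1/4$.

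For an integer $t\ge0$, let $\sigma_t$ be the first time at which $\alpha\ge t-1$. For $s\ge\sigma_t$ define
$$D_t(s)=\max\{(-1)^t(g(r')-g(r)):\ \sigma_t\le r\le r'\le s\}.$$
Set $D_t=0$ before $\sigma_t$, and at all times if $\sigma_t$ does not exist. The function $D_t$ is continuous and nondecreasing. It is at most $1/5$ while $\alpha\le t$, and at least $4/5$ once $\alpha\ge t+1$. Consequently
$$\gamma=\sum_{t\ge0}[\,2D_t-\tfrac12\,]$$
is a phase that equals $\alpha$ whenever $\alpha$ is an integer. When $t\le\alpha\le t+1$, it equals $t+[2D_t-\frac12]$.

Fix $s$ with $t\le\alpha(s)\le t+1$, and assume first that $t$ is even. On $[\sigma_t,s]$, the function $\Lambda(\alpha)$ is first nonincreasing and then nondecreasing. So $g$ rises by at most $1/5$ within the first part, and falls by at most $1/5$ within the second.

Let $g^-\le1/10$ be the minimum of $g$ on $[\sigma_t,s]$, attained at time $r$. Let $g^+$ be its maximum on $[r,s]$, attained at time $r'$. We claim that a unit with bounds $g-\theta\le z\le g$, where $1/4\le\theta\le3/4$, satisfies
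$$|z(s)-\max\{g^-,g^+-\theta\}|\le2\nu. \tag{10}$$

By (1), $z(r)\le g^-+\nu$. Applying (3) on $[r,s]$ gives the upper estimate.

For the lower estimate, observe that $z(\sigma_t)\ge g^-$. If $t=0$, this is because $z(0)=g(0)$. Otherwise (1) gives $z(\sigma_t)\ge\frac9{10}-\frac34-\nu\ge\frac1{10}$. So (2) yields $z(s)\ge g^--\nu$. If $g^+-\theta>g^-$, then $g$ rises by more than $1/5$ from $r$ to $r'$, so $r'$ lies in the second part. Hence $g\ge g^+-\frac15\ge g^+-\theta$ on $[r',s]$. Now (1) at $r'$ and (2) give $z(s)\ge g^+-\theta-2\nu$. This proves (10).

Next we compare $g^+-g^-$ with $D=D_t(s)$. A rise of $g$ that ends at or after $r$ is at most $g^+-g^-$. A rise that ends before $r$ is followed by a fall to $g^-$ that is at least as large. Either that rise lies in the first part or that fall lies in the second, so the rise is at most $1/5$. Thus
$$g^+-g^-\le D\le\max\{g^+-g^-,\tfrac15\}.$$
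Since $\theta>1/5$, inequality (10) says that $z(s)$ is within $2\nu$ of $g^-+(D-\theta)_+$.

The term $g^-$ cancels in each output. So $o_h(s)$ is within $8q\nu$ of
$$2q\big((D-\theta_{h-1})_+-(D-\theta_h)_+\big)=[\,q(2D-\tfrac12)-h+1\,]=\bar o_h(\gamma(s)).$$

If $t$ is odd, replace $g$ by $1-g$ and each state $z$ by $1-\theta-z$. This preserves the form of the bounds and the inequalities (1)–(3), and it replaces $o_h$ by $1-o_h$. The same argument then applies. $\square$

### 4.2. Every Schedule Is Long

**THEOREM 4.2.** *For every $k\ge3$ and odd $q\ge3$, there are a network with $k$ commodities and an integral feasible flow $f^0$ with the following properties.*

1. *There are $\Theta(kq^2)$ edges and $O(kq^2)$ listed paths, and $\ell=O(q^2)$. The capacities are integers bounded by a polynomial in $k$ and $q$, and $R=\Theta(q^4(q^2+k))$.*
2. *The flow $f^0$ is GMMF in the network with one edge deleted.*
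3. *Every reactive sequence from $f^0$ to a 1-UMMF flow has at least $q^k$ steps and movement $\Omega(Rq^{k-3})$.*

*The implied constants are absolute.*

PROOF. Take $\nu=1/(80q^2)$ and $K=k-1$. Put $g_1=x$. For $j=1,\dots,k-2$, let layer $j+1$ be a $q$-sequencer driven by $g_j$, and define from its outputs
$$g_{j+1}=o_1-o_2+o_3-\dots+o_q.$$
Build the network of Section 3.3, listing the constraints layer by layer. Then $N=1600q^2$. Each layer has $\Theta(q^2)$ constraints, and commodity $j$ meets only those of layers $j$ and $j+1$. Properties 1 and 2 follow.

Consider any run. The phase $\alpha_1=\min\{1,x/(1-\nu)\}$ satisfies $|g_1-\Lambda(\alpha_1)|\le\nu$. Suppose that $|g_j-\Lambda(\alpha_j)|\le1/10$, and let $\gamma_j$ be the phase given by Lemma 4.1. Since $q$ is odd,
$$\sum_{h=1}^q(-1)^{h-1}\bar o_h(\gamma)=\Lambda(q\gamma).$$
So the phase $\alpha_{j+1}=q\gamma_j$ satisfies $|g_{j+1}-\Lambda(\alpha_{j+1})|\le8q^2\nu=1/10$. By induction the lemma applies to every layer, and the circuit is safe.

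By Theorem 3.1, a reactive sequence that ends in a 1-UMMF flow gives a complete run. Then $\alpha_1(T)=1$, and inductively $\alpha_j(T)=q^{j-1}$. In particular, $\alpha_{k-2}$ passes through every integer from 0 to $q^{k-3}$.

By (1), each unit of the last layer has state at most $\frac1{10}+\nu$ at the even integers, and at least $\frac9{10}-\frac34-\nu$ at the odd ones. These differ by more than $1/25$. So the movement of the last commodity is at least
$$4q^2\cdot\frac A{25}\cdot q^{k-3}=\Omega(Rq^{k-3}).$$
One step moves this commodity by at most $2\eta=A/(400q^2)$. Hence there are at least $64q^{k+1}$ steps. $\square$

### 4.3. The Outcome Is PSPACE-Hard

**THEOREM 4.3.** *Suppose we are given a network with listed paths and integer capacities in unary, and an integral feasible flow $f^0$. It is PSPACE-hard to find a 1-UMMF flow that is reachable from $f^0$ by a reactive sequence, even up to an additive error of 1 on each path. Such a flow always exists and can be computed in polynomial space.*

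PROOF. The last sentence follows from Proposition 5.1 below. For hardness, we reduce from deciding
$$\exists Y_1\forall Y_2\cdots\exists Y_{n-1}\forall Y_n\ \varphi,$$
where $n$ is even and $\varphi$ is a 3-CNF formula with no variable repeated in a clause. This problem is PSPACE-complete [Stockmeyer and Meyer 1973]. Put $V_{n+1}=\varphi$, and for $\mathbf b\in\{0,1\}^{i-1}$ put
$$V_i(\mathbf b)=1-\min\{V_{i+1}(\mathbf b,0),V_{i+1}(\mathbf b,1)\}.$$
Then $V_1$ is the truth value of the quantified formula.

*The circuit.* Take $\nu=1/(10800n)$ and $\zeta=600\nu=1/(18n)$. Use $n$ successive 9-sequencers. The $i$th is driven by $g_i$, where $g_1=x$. From its outputs define
$$g_{i+1}=o_3-o_6+o_7,\qquad Y_i=o_6,$$
$$\mathit{clear}_i=o_1-o_2,\qquad \mathit{read}_i=o_4-o_5+o_8-o_9.$$
After the sequencers, add $n$ layers of one unit each, with states $z_n,\dots,z_1$ in this order. Unit $i$ has
$$U_i=1-\mathit{clear}_i+\zeta,\qquad L_i=\mathit{read}_i-d_i-\zeta.$$
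Here $d_i=z_{i+1}$ for $i<n$. The quantity $d_n$ is the minimum, over the clauses, of the sum of the literals, where a literal is $Y_j$ or $1-Y_j$. Thus unit $n$ has one lower bound per clause, and each involves at most four layers.

*Safety.* Consider any run, and define $\alpha_1$ as in Theorem 4.2. Given $\alpha_i$, let $\gamma_i$ be the phase from Lemma 4.1. When $t\le\gamma_i\le t+1$, put
$$\alpha_{i+1}=3t+\sum_{h\in\{3,6,7\}}[\,9(\gamma_i-t)-h+1\,]. \tag{11}$$
Then $\Lambda(\alpha_{i+1})=\bar o_3-\bar o_6+\bar o_7$. Each output has error at most $72\nu$, and $216\nu<1/10$. So the lemma applies to all sequencers.

A bar over a signal denotes its value on the ideal outputs. For even $t$, call the times at which $9(\gamma_i-t)\in[h-1,h]$ *slot $h$*. The signal $\overline{\mathit{clear}}_i$ rises from 0 to 1 in slot 1 and returns to 0 in slot 2. The signal $\overline{\mathit{read}}_i$ does the same in slots 4–5 and again in slots 8–9. Each is zero in the remaining slots, and both are nonpositive when $t$ is odd. In particular, each of them is at most 1, and so is their sum.

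We have $U_i\ge1-\overline{\mathit{clear}}_i+\nu\ge0$. So (2) gives $z_i\ge-\nu$, and therefore $d_i\ge-216\nu$ for every $i$. Hence
$$L_i\le\overline{\mathit{read}}_i+288\nu+216\nu-\zeta\le\overline{\mathit{read}}_i. \tag{12}$$
These estimates imply (4), so the circuit is safe.

*Evaluation.* A *pass of level $i$* is a time interval over which $\gamma_i$ goes from an even integer $t$ to $t+1$. Say that a number *represents* the bit 1 within $\epsilon$ if it is at least $1-\epsilon$, and the bit 0 if it is at most $\epsilon$. Let $\epsilon_i=2\zeta(n+2-i)$. We prove the following claim by downward induction on $i$.

> If $(\bar Y_1,\dots,\bar Y_{i-1})$ equals a fixed Boolean vector $\mathbf b$ during a pass of level $i$, then at the end of the pass $z_i$ represents $V_i(\mathbf b)$ within $\epsilon_i$.

We first show that $d_i$ represents $V_{i+1}(\mathbf b,0)$ throughout slots 4–5, and $V_{i+1}(\mathbf b,1)$ throughout slots 8–9, within $\epsilon_{i+1}$. For $i=n$, this holds because $\bar Y_n$ is 0 in the former slots and 1 in the latter, and clause sums have error at most $216\nu$.

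For $i<n$, use (11) and the fact that $\gamma_{i+1}=\alpha_{i+1}$ whenever the latter is an integer. The interval from the start of the pass to any time in slots 4–5 is a pass of level $i+1$ with $\bar Y_i=0$. The interval from the start of slot 7 to any time in slots 8–9 is a pass of level $i+1$ with $\bar Y_i=1$. The induction hypothesis applies to both.

Suppose that $V_i(\mathbf b)=1$. Then at the end of slot 4 or of slot 8 we have $\overline{\mathit{read}}_i=1$ and $d_i\le\epsilon_{i+1}$. By (1), at that time
$$z_i\ge1-\epsilon_{i+1}-\zeta-289\nu.$$
For the rest of the pass $U_i\ge1$. So (2) gives $z_i\ge1-\epsilon_i$ at the end.

Suppose that $V_i(\mathbf b)=0$. At the end of slot 1, (1) gives $z_i\le\zeta+145\nu$. In slots 4, 5, 8, and 9 we have $d_i\ge1-\epsilon_{i+1}$, so $L_i\le\epsilon_{i+1}$. In the other slots $L_i\le0$ by (12). So (3) gives $z_i\le\epsilon_i$ at the end. This proves the claim.

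*The reduction.* Build the network of Section 3.3. Its size and capacities are polynomial in the size of $\varphi$. By Theorem 3.1, a reactive sequence to a 1-UMMF flow gives a complete run, so $[0,T]$ is a pass of level 1. We have $\epsilon_1<1/4$. By (5), the path $a_u$ of the last unit therefore carries at least $3.75A$ if the formula is true, and at most $3.25A$ otherwise. The gap $A/2$ exceeds 2. $\square$

## 5. TIGHTNESS

### 5.1. Dependence on the Tolerance

**PROPOSITION 5.1.** *From every feasible flow, some sequence of at most $k(2\ell)^{2R+4}$ preemptive steps reaches a 1-UMMF flow. For integral inputs, its last flow can be computed in polynomial space.*

PROOF. Suppose that $p\in P_i$ has no blocking edge with tolerance 1. Add $\Delta=1/(4\ell)$ to $p$. Remove the resulting overloads, one edge at a time, from commodities whose values exceeded $v_i+1$ before the step. This is possible because the remaining commodities leave more than one unit of capacity on each edge of $p$. At most $\ell\Delta=1/4$ is removed in total. Commodity $i$ ends at most at $v_i+1/4$, and those that were cut end above $v_i+3/4$. So the step is preemptive.

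Let $\psi(v)=(2\ell)^{-2v}$ and $\lambda=|\psi'(v_i+1/4)|$. The potential $\sum_j\psi(v_j)$ lies in $[0,k]$. It falls by at least
$$\Delta\lambda-\ell\Delta\cdot\frac\lambda{2\ell}=\frac{\Delta\lambda}2\ge(2\ell)^{-2R-4}.$$
This bounds the number of steps. For integral inputs, all path flows remain multiples of $\Delta$, so polynomial space suffices. $\square$

By scaling, $k(2\ell)^{2R/\epsilon+4}$ steps suffice for tolerance $\epsilon$. Theorem 4.2 with $q=3$ shows that $2^{\Omega(R/\epsilon)}$ steps can be necessary with $\ell=O(1)$ and $k=\Theta(R/\epsilon)$.

### 5.2. Both Reactive Properties Are Needed

**PROPOSITION 5.2.** *In the network of Theorem 4.2, a GMMF flow can be reached from $f^0$ in one step satisfying (R2), and in $O(q^4)$ steps satisfying (R1). For $q=3$ and large $k$, it can also be reached in $O(k)$ steps obeying Conditions (1)–(3) of Danna et al., if cuts are allowed on any path.*

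PROOF. Define $f^*$ like $f^0$, but with $f^*(p^*)=\tau$, with $y_u=\tau$ in layer 1, and with state $1-\theta$ for each unit whose lower bound is $g_j-\theta$. Every output and every $g_j$ then equals 1. So $f^*$ is feasible, and every commodity has its largest possible value.

Only the paths $b_u$ and $\hat b_u$ carry less in $f^*$ than in $f^0$. Each has a shared bound constraint that is saturated in $f^*$. So the single step from $f^0$ to $f^*$ satisfies (R2).

Now divide the segment from $f^0$ to $f^*$ into $R/\tau=O(q^4)$ equal steps. In each step, commodity 0 loses nothing and every other commodity keeps at least $R-\tau\ge v_0$. So (R1) holds.

If $q=3$ and $k$ is large, then $m\ge R/\tau$. Split each of these steps into $k$ steps. First, commodity 0 grows by $\Delta=\tau^2/R$ and all the cuts are made. They cost each other commodity at most $\tau\le m\Delta$ and leave it no smaller than commodity 0. Then the other commodities make their increases, one at a time. $\square$

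### 5.3. The Worst Schedule

In the next statement, $R$ bounds the values along the sequence, as it does in Theorem 3.1 of Danna et al. [2017].

**PROPOSITION 5.3.** *For all $h,k\ge2$, there are a network with $k$ commodities and $m=4h-2$ edges, a number $R$, and a finite sequence of preemptive steps obeying Condition (3), such that all values are at most $R$ and the movement is at least $\frac R5(m/4)^{k-2}$.*

PROOF. Let $W=kh$ and $R=5hW$. Take a chain of $2h-1$ hops, with narrow edges of capacity $2W$ and wide edges of capacity $3kR$. Commodities $1,\dots,k$ may use all end-to-end paths. Identify a path with its set of narrow edges.

Commodity 1 starts with no flow. Each commodity $j\ge2$ permanently sends $W+2hj$ on the path $\emptyset$. In addition, commodity $k$ saturates every narrow edge $e$ using the path $\{e\}$, and it restores this saturation after each step of another commodity.

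For $j<k$ and a set $S$ of $h$ narrow edges, define $\mathrm{Insert}(j,S)$ as follows.

- If $j=k-1$, commodity $j$ adds one unit to $S$, and commodity $k$ loses one unit from $\{e\}$ for each $e\in S$.
- If $j<k-1$, first call $\mathrm{Insert}(j+1,S^c\cup\{e\})$ for each $e\in S$. These sets also have size $h$. Then commodity $j$ adds one unit to $S$, and commodity $j+1$ loses the $h$ units it has just added.

In both cases, each lost unit relieves a different overloaded edge of $S$.

Call $\mathrm{Insert}(1,S)$ a total of $W$ times, for a fixed $S$. Throughout, $v_1\le W$, and $W+2hj\le v_j\le W+2hj+h$ for $1<j<k$. Also $3W\le v_k\le(4h+1)W\le R$. So the order of the values never changes. Commodities below $k$ put less than $2W$ on each narrow edge, so commodity $k$ always has the flow it must give up. Thus all steps are preemptive, and they obey Condition (3) because $h\le m$.

There are $Wh^{k-2}$ calls with $j=k-1$. So commodity $k$ loses
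$$Wh^{k-1}=\frac R5\,h^{k-2}\ge\frac R5\Big(\frac m4\Big)^{k-2}$$
units in total. $\square$
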